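# Tight Bounds on Approximate Regret for Online Submodular Scheduling

Claude

*Autonomous unpublished manuscript*

**Keywords:** online algorithms, submodular functions, computational lower bounds

## Abstract

Streeter and Golovin studied an online problem in which one picks a schedule of $T$ actions, out of $K$ available, for each of $n$ jobs. Each job is a monotone submodular function of the schedule. They gave efficient algorithms with sublinear $(1-\frac1e)$-regret, and asked whether computational hardness implies lower bounds on this kind of regret.

We answer their question and determine the optimal regret, up to logarithmic factors, when there are sufficiently many actions. With full information, the optimal regret of a polynomial-time algorithm is $\min\{n,\sqrt{Tn},T^2\}$, although an exponential-time algorithm has regret $O(T\ln K)$. The lower bound is unconditional in the value oracle model. For explicitly given jobs it holds up to a factor $T^\delta$, for every $\delta>0$, unless NP = RP. We also give matching bounds for priced feedback.

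When only the value of the chosen schedule is observed, we show that the optimal regret against an adaptive adversary is $\min\{n,\,K^{2/7}T^{3/7}n^{5/7},\,KT^4\}$. Every upper bound is attained in polynomial time.

## 1 Introduction

When an offline problem cannot be approximated within a ratio better than $\alpha$, an efficient online algorithm is compared with $\alpha$ times the best fixed solution. Lower bounds on the resulting $\alpha$-regret face two obstacles. With full information, statistical arguments give little, because an algorithm with unlimited time soon overtakes the benchmark. Hardness of approximation does not suffice either, because the ratio $\alpha$ is achievable offline. A hard instance must make learning and computation difficult at the same time.

This paper constructs such instances for the scheduling problem of Streeter and Golovin [16], and gives algorithms that match them.

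### 1.1 Formal setup

We use the model of [16] with unit-duration actions. Let $\mathcal A$ be a set of $K\ge2$ actions, and let $T\ge2$ be an integer budget. A *schedule* $S$ is a finite sequence of actions, with repetitions allowed. We write $|S|$ for its length, $\oplus$ for concatenation, and $f(a\mid S)=f(S\oplus a)-f(S)$. A *job* is a function $f$ from schedules to $[0,1]$ such that, for all $S_1,S_2$ and $a$:

1. (monotonicity) $f(S_1\oplus S_2)\ge\max\{f(S_1),f(S_2)\}$;
2. (submodularity) $f(a\mid S_1\oplus S_2)\le f(a\mid S_1)$.

Both properties are preserved by positive scaling and by taking the minimum with a constant.

**Example 1.** Give each action a bonus $b(a)\ge0$. Start with $y=1$, let action $a$ replace $y$ by $((1-\frac1T)y-b(a))^+$, and let $f(S)$ be one minus the final value of $y$. The updated value and the size of the decrease are both non-decreasing in $y$, so $f$ is a job. Order matters here, because an early bonus reduces what later actions can collect.

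In round $i=1,\dots,n$, the algorithm chooses a schedule $S_i$ with $|S_i|\le T$ and earns $f_i(S_i)$. Throughout, $\alpha=1-\frac1e$, and the regret is
$$R=\max_{|O|=T}\ \mathbb E\left[\sum_{i=1}^n\big(\alpha f_i(O)-f_i(S_i)\big)\right].$$
An *oblivious* adversary fixes the jobs in advance. An *adaptive* adversary may let $f_i$ depend on $S_1,\dots,S_{i-1}$.

There are four feedback models in [16].

- With *full information*, the algorithm may evaluate $f_i$ after round $i$.
- With *priced* feedback, this access costs $C\ge1$, and the expected payments are added to $R$. Without payment, nothing is observed.
- With *partially transparent* feedback, the algorithm sees the value of every prefix of $S_i$.
- With *opaque* feedback, it sees only $f_i(S_i)$.

We put $\rho=1-\frac1T$ and $\alpha_T=1-\rho^T$, and use the elementary bounds
$$\rho^T\ge\frac14,\qquad \frac1{8T}\le\alpha_T-\alpha\le\frac1{eT}.\tag{1.1}$$

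### 1.2 Summary of results

Table 1 gives our bounds. It omits logarithmic factors and the trivial bound $R\le n$.

**Table 1: $(1-\frac1e)$-regret of efficient algorithms.**

| Feedback | Upper bound in [16] | This paper | Matching lower bound |
|---|---|---|---|
| Full | $\sqrt{Tn}$ | $\min\{\sqrt{Tn},\ T^2\}$ | Theorems 3 and 4 |
| Priced | $C^{1/3}(Tn)^{2/3}$ | $\min\{(CT)^{1/3}n^{2/3},\ T\sqrt{Cn}\}$ | Theorem 3 |
| Partially transparent | $T\sqrt{Kn}$ | $\min\{\sqrt{Kn},\ KT\}$ | not proved |
| Opaque | $TK^{1/3}n^{2/3}$ | $\min\{K^{2/7}T^{3/7}n^{5/7},\ KT^4\}$ | Theorem 5 |

The first row resolves Open Problem 2 of [16] for the coverage objective. The online greedy algorithm is essentially optimal among efficient algorithms until $n\approx T^3$, and after that the optimal regret stops growing. The obstruction is computational: multiplicative weights over all $K^T$ schedules, with a constant learning rate, has $R=O(T\ln K)$.

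The exponent $5/7$ in the last row comes from a limit on concealment. A job can mask a relative advantage $\epsilon$ of one action by lowering the gains of the actions that follow. Submodularity forces this masking to take about $\sqrt{\epsilon T}$ steps. One observation can therefore test that many actions, and in the worst case no more.

Our algorithms work against adaptive adversaries. The lower bounds assume $K\ge T^4$ and use order-dependent jobs, so they do not apply to the subclass of set functions. The priced lower bound is for polynomially bounded $n$. The opaque lower bound uses an adaptive adversary, and the others use an oblivious one.

## 2 Related Work

Order-dependent submodular functions have also been studied under the names sequence submodularity [1] and string submodularity [20]. Most later online work concerns set functions. Harvey, Liaw and Soma [9] used first-order regret bounds to improve the full-information guarantees. Niazadeh *et al.* [12] and Wan *et al.* [19] gave bandit algorithms with regret growing as $n^{2/3}$. Nikolaou and Terzi [13] recently obtained $\sqrt n$. Our Theorem 2 implies the bound $\tilde O(\sqrt{KT^3n})$ for all jobs.

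The lower bounds in [16] concern 1-regret. Tajdini, Jain and Jamieson [17] prove bandit lower bounds relative to an approximately greedy solution. The lower bound in [12] concerns a bandit approachability game. Hazan and Koren [10] bound the running time needed for vanishing 1-regret with an optimization oracle. None of these gives a lower bound at the ratio $1-\frac1e$.

We borrow several tools. The weights in Lemma 1 are those of the classical greedy analysis. Using them to reduce to a single linear problem is in the spirit of non-oblivious local search [6] and its online versions [9, 13, 19]. Paying for a random subset of rounds comes from [4, 16]. The hidden set in §4.1 follows Nemhauser and Wolsey [11]. Replacing an oracle's secret by an encoded NP witness is due to Dobzinski and Vondrák [5], and we use the code of [8, 14] for this purpose.

The new ingredients are the extrapolating estimator of §3.3 and the two families of jobs in §4.

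## 3 Online Algorithms

### 3.1 Background: two experts algorithms

Both algorithms start from the uniform distribution $p_1$ on $\mathcal A$ and receive payoff vectors $y_1,y_2,\dots$. Let $0<\theta\le\frac12$.

**Fact 1** (multiplicative weights [2])**.** *If $y_i\in[0,T]^K$ and $p_{i+1}(a)\propto p_i(a)(1+\theta y_i(a)/T)$, then every distribution $u$ satisfies*
$$\sum_i\big((1-\theta)\langle u,y_i\rangle-\langle p_i,y_i\rangle\big)\le\frac{T\ln K}\theta.$$

**Fact 2** (log-barrier; see [7])**.** *Run mirror ascent on the simplex with regularizer $-\sum_a\ln p(a)$ and step size $\eta$. If $\eta p_i(a)|y_i(a)|\le\frac12$ always, then every distribution $u'$ with entries at least $\theta/K$ satisfies*
$$\sum_i\langle u'-p_i,y_i\rangle\le\frac{K\ln(1/\theta)}\eta+\eta\sum_{i,a}p_i(a)^2y_i(a)^2.$$

This is the usual mirror ascent inequality. The initial divergence is at most $K\ln(1/\theta)$. The stability term of a coordinate is $-z-\ln(1-z)\le z^2$, where $z=\eta p_i(a)y_i(a)$.

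### 3.2 Reduction to a single experts problem

Fix a job $f$ and a distribution $p$. Draw $a_1,\dots,a_T$ independently from $p$, write $A_t=\langle a_1,\dots,a_t\rangle$, and define
$$F(t)=\mathbb E f(A_t),\qquad w_t=\rho^{T-t},\qquad x(a)=\sum_{t=1}^Tw_t\,\mathbb Ef(a\mid A_{t-1}).$$
The function $F$ is non-decreasing and concave, and $x\ge0$.

**Lemma 1.** *Let $|O|=T$, and let $u(a)$ be the fraction of positions of $O$ that hold $a$. For $\theta\in[0,1]$,*
$$(1-\theta)\alpha_Tf(O)-F(T)\le(1-\theta)\langle u,x\rangle-\langle p,x\rangle.$$

*Proof.* Monotonicity and submodularity give
$$f(O)\le f(A_{t-1}\oplus O)\le f(A_{t-1})+T\sum_au(a)f(a\mid A_{t-1}).$$
Take expectations, multiply by $w_t/T$, and sum over $t$. This yields $\alpha_Tf(O)\le\Phi+\langle u,x\rangle$, where $\Phi=\frac1T\sum_tw_tF(t-1)\ge0$. Also,
$$\Phi+\langle p,x\rangle=\sum_tw_t\big(F(t)-\rho F(t-1)\big)\le F(T).$$
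Multiply the former inequality by $1-\theta$ and combine the two. □

Since $x\ge0$, the right-hand side of Lemma 1 is at most $\langle u'-p,x\rangle$, where $u'=(1-\theta)u+\theta/K$.

For a fixed $O$, write $\mathrm{OPT}=\mathbb E\sum_if_i(O)$ and $\mathrm{ALG}=\mathbb E\sum_if_i(S_i)$. By (1.1),
$$\mathrm{ALG}\ge(1-\epsilon)\alpha_T\mathrm{OPT}-A\quad\Longrightarrow\quad\alpha\,\mathrm{OPT}-\mathrm{ALG}\le A+n\left(\epsilon-\tfrac1{8T}\right)^+.\tag{3.1}$$

**Theorem 1.** *Let $D=T\ln K$. There are polynomial-time algorithms with*

1. *$R=O(\min\{n,\sqrt{Dn},DT\})$ under full information;*
2. *$R=O(\min\{n,(CD)^{1/3}n^{2/3},\sqrt{CDTn}\})$ under priced feedback;*
3. *$R=O(\ln T\cdot\min\{n,\sqrt{Kn},KT\})$ under partially transparent feedback.*

*Proof.* In each round, play $A_T$ drawn from the current distribution.

For the first two parts, access the job with probability $q$. If it is accessed, feed $y(a)=\sum_tw_tf(a\mid A_{t-1})$ to multiplicative weights, and otherwise feed zero. Then $\mathbb Ey=qx$, so Fact 1, Lemma 1 and (3.1) give
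$$\alpha\,\mathrm{OPT}-\mathrm{ALG}\le\frac D{\theta q}+n\left(\theta-\tfrac1{8T}\right)^+.$$
For part 1, take $q=1$ and $\theta=\max\{\frac1{8T},\sqrt{D/n}\}$. For part 2, add the payments $Cqn$, and take $\theta=\max\{\frac1{8T},(CD/n)^{1/3}\}$ and $q=\sqrt{D/(\theta Cn)}$.

For part 3, use Fact 2 with $\eta=\theta$ and
$$y(a)=\frac1{p(a)}\sum_{t:\,a_t=a}w_tf(a_t\mid A_{t-1}).$$
Here $\mathbb Ey=x$ and $\sum_ap(a)y(a)\le f(A_T)\le1$. Hence $\mathrm{ALG}\ge(1-2\theta)\alpha_T\mathrm{OPT}-K\ln(1/\theta)/\theta$. Take $\theta=\max\{\frac1{16T},\sqrt{K/n}\}$.

In each part, if the prescribed $\theta$ exceeds $\frac12$, then the bound $R\le n$ suffices. □

### 3.3 The opaque feedback model

To measure the marginal gain of an action directly, one must end the schedule with it. This tests one action per round. We instead measure its effect some steps later and extrapolate backward. Concavity ensures that the extrapolation errs in the safe direction.

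Let $\theta\le\frac14$ and $\ell_t=1+\lfloor\sqrt{\theta\min\{t,T-t\}}\rfloor$, so that $t+2(\ell_t-1)\le T$. Define
$$c_{t,k}=\frac{w_t}{\ell_t}\sum_{j=0}^{\ell_t-1}\big(2\cdot\mathbf 1[k=t+j]-\mathbf 1[k=t+2j]\big),\qquad \Gamma=30(20+8\ln T)(T/\theta)^{3/2}.$$

> **Algorithm Extrapolate**
> Input: $\theta\in[\frac1{40T},\frac14]$. Run the log-barrier algorithm with $\eta=\theta/\Gamma$.
>
> In each round, with current distribution $p$:
> 1. Draw $a_1,\dots,a_T$ independently from $p$.
> 2. With probability $1-\theta$, play $A_T$ and feed back $y=0$.
> 3. Otherwise, draw $k$ uniformly from $\{1,\dots,T\}$, play $A_k$, and feed back
> $$y(a)=\frac T\theta f(A_k)\sum_{t\le k}c_{t,k}\left(\frac{\mathbf 1[a_t=a]}{p(a)}-1\right).$$

Note that $\langle p,y\rangle=0$ always.

**Lemma 2.** *For every action $a$, we have $x(a)-\langle p,x\rangle\le\mathbb Ey(a)+2\theta F(T)$.*

*Proof.* For $k\ge t$, let $\Delta_{t,k}=\mathbb E[f(A_k)\mid a_t=a]-F(k)$. Then
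$$x(a)-\langle p,x\rangle=\sum_tw_t\Delta_{t,t},\qquad\mathbb Ey(a)=\sum_{t,k}c_{t,k}\Delta_{t,k}.$$
By submodularity, $\mathbb E[f(A_k)\mid a_t=a]$ is concave in $k$ for $k\ge t$. Therefore
$$\Delta_{t,t}\le2\Delta_{t,t+j}-\Delta_{t,t+2j}+\big[2F(t+j)-F(t+2j)-F(t)\big].$$
Put $\delta_k=2F(k)-F(k-1)-F(k+1)\ge0$. The bracket is at most $j\sum_{t<k<t+2j}\delta_k$.

Average over $j<\ell_t$, multiply by $w_t\le1$, and sum over $t$. A given $\delta_k$ appears for at most $2\sqrt{\theta k}$ values of $t$, each time with coefficient at most $\sqrt{\theta k}$. The total error is thus at most $2\theta\sum_{k=1}^{T-1}k\delta_k\le2\theta F(T)$. □

The next lemma is proved in Appendix A.

**Lemma 3.** *Always $\eta p(a)|y(a)|\le\frac12$, and $\mathbb E\sum_ap(a)^2y(a)^2\le\Gamma F(T)$.*

**Theorem 2.** *Under opaque feedback, there is a polynomial-time algorithm with*
$$R=O\big(\ln^2T\cdot\min\{n,\ K^{2/7}T^{3/7}n^{5/7},\ KT^4\}\big).$$

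*Proof.* Lemmas 1–3 and Fact 2 give
$$(1-\theta)\alpha_T\mathrm{OPT}\le(1+3\theta)\,\mathbb E\sum_iF_i(T)+\frac{K\Gamma\ln(1/\theta)}\theta.$$
Moreover $\mathrm{ALG}\ge(1-\theta)\mathbb E\sum_iF_i(T)$. By (3.1),
$$R\le n\left(5\theta-\tfrac1{8T}\right)^++O(KT^{3/2}\theta^{-5/2}\ln^2T).$$
Take $\theta=\max\{\frac1{40T},(KT^{3/2}/n)^{2/7}\}$. If this exceeds $\frac14$, use $R\le n$. □

## 4 Lower Bounds on Regret

Throughout this section, $T$ is sufficiently large in terms of all fixed constants.

### 4.1 Jobs with a lock

We combine Example 1 with a hidden set. For a schedule that misses the hidden set, bonuses reduce later gains. Such a schedule collects only a $1-\frac1e$ share of the basic value and of its expected bonuses. A schedule inside the hidden set collects almost all of both. The benchmark then leaves almost no slack, so a failure to predict the bonuses appears directly as regret.

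Partition $\mathcal A$ into groups indexed by $\{1,\dots,T\}\times\Sigma$, for a finite alphabet $\Sigma$. A word $\omega\in\Sigma^T$ defines a hidden set of groups $H=\{(t,\omega_t):1\le t\le T\}$. We also allow $H=\emptyset$.

Fix an integer $1\le\lambda\le T$, and put $\Lambda=\lceil\ln T\rceil$ and $L=T\Lambda$. For $0\le h\le T$ and a set $U$ of groups, define
$$\phi(h)=\rho^{\min\{h,\lambda\}}\left(1-\frac{(h-\lambda)^+}T\right),\qquad r(U)=\max\big\{\rho^L,\ \rho^{|U\setminus H|}\phi(|U\cap H|)\big\}.$$

For $S=\langle a_1,\dots,a_k\rangle$, let $U_t$ be the set of groups met by the first $t$ actions, and let $r_t=r(U_t)$. Call step $t$ *locked* if $|U_t|\le L$ and $|U_t\cap H|\le\lambda$. Given bonuses $b(a)\ge0$, set $z_0=1$ and
$$z_t=\begin{cases}(z_{t-1}-b(a_t)/r_t)^+&\text{if step $t$ is locked,}\\ z_{t-1}&\text{otherwise.}\end{cases}$$
With $\mu=1/600$, define
$$g(S)=\sum_{t=1}^k\big(z_{t-1}(r_{t-1}-r_t)+b(a_t)\big),\qquad f(S)=\tfrac12\min\{g(S),\,1+12\mu\}.$$

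**Lemma 4.** *The function $f$ is a job.*

*Proof.* The function $\phi$ is positive, decreasing and convex. So the decrease in $r(U)$ caused by adding a fixed group is non-negative and non-increasing in $U$. Since $z_t$ is also non-increasing, $g(a\mid S)$ is non-negative and cannot grow when $S$ is extended.

It remains to show that $g(a\oplus S)\ge g(S)$. Summation by parts gives
$$g(S)=1+\sum_tb(a_t)-\Psi(S),\qquad\Psi(S)=z_kr_k+\sum_t(z_{t-1}-z_t)r_t.\tag{4.1}$$
We claim that
$$\Psi(S)=\max_d\Big\{d_*r_k+\sum_{t\text{ locked}}\min\{d_tr_t,\,b(a_t)\}\Big\},\tag{4.2}$$
where $d_*$ and the $d_t$ are non-negative and have sum at most one. Indeed, (4.2) is a fractional knapsack problem whose rates $r_t$ are non-increasing. It is solved by filling the earliest steps first, which gives $d_t=z_{t-1}-z_t$ and $d_*=z_k$.

Now prepend $a$. For each old step, $r_t$ does not increase, and an unlocked step stays unlocked. The new step adds at most $b(a)$ to (4.2). Hence $\Psi(a\oplus S)\le\Psi(S)+b(a)$, and (4.1) completes the proof. □

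Let $g^0$ and $f^0$ be the functions obtained with $H=\emptyset$. Call $S$ *revealing* if more than $\lambda$ of the first $L$ distinct groups it meets lie in $H$. Since $\phi(h)\le\rho^h$, with equality for $h\le\lambda$,
$$f(S)=f^0(S)\quad\text{unless $S$ is revealing.}\tag{4.3}$$
If $O=\langle o_1,\dots,o_T\rangle$ has one action from each group of $H$, then $r_T\le\lambda/T$ and only its first $\lambda$ steps are locked. By (4.1) and (4.2),
$$g(O)\ge1-\frac\lambda T+\sum_{t>\lambda}b(o_t).\tag{4.4}$$

From now on, each bonus is either $0$ or $\mu/\Lambda$. If $X$ is a sum of independent bonuses with $\mathbb EX\le6\mu$, then $\mathbb Ee^{\Lambda X/\mu}\le e^{6(e-1)\Lambda}\le e^{11\Lambda}$. Consequently
$$\mathbb P[X\ge12\mu]\le1/T,\qquad\mathbb E(X-12\mu)^+\le1/T.\tag{4.5}$$

Let $\tau(k)=\alpha_T+\rho^T(k-T)/T$. For all integers $k\ge0$, we have $\tau(k)\ge1-\rho^k$ by concavity, and $\tau(k)\ge\frac14$.

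**Lemma 5.** *Suppose the bonuses are independent with means at most $\nu/T$, where $\nu\le2\mu$. Then every schedule $S$ satisfies $2\,\mathbb Ef^0(S)\le(1+\nu)\tau(|S|)+1/T$.*

*Proof.* Let $k=|S|$. If $k>3T$, then $\tau(k)\ge\frac54$ and there is nothing to prove. Otherwise all steps are locked, and $r_t\ge\rho^{3T}\ge\frac1{25}$. Put
$$\bar g=1-r_k+\sum_tb(a_t)\frac{r_k}{r_t},$$
and let $E$ be the event that $\sum_tb(a_t)/r_t>1$. Outside $E$, equation (4.1) gives $g^0(S)=\bar g$. On $E$, we have $\bar g>1$. Thus $2f^0(S)\le\bar g+12\mu\mathbf 1_E$.

Say that $j$ of the steps enter a new group. Their bonuses are independent. Apply (4.5) to these steps and Markov's inequality to the others, both at the threshold $12\mu=\frac1{50}$. This gives $\mathbb P[E]\le\frac1T+\frac{k-j}{6T}$. Also,
$$\mathbb E\bar g\le1-\rho^j+\frac\nu T\sum_{i=0}^{j-1}\rho^i+\frac{\nu(k-j)}T.$$
Therefore
$$2\,\mathbb Ef^0(S)\le(1+\nu)(1-\rho^j)+\frac{k-j}{150T}+\frac1T.$$
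The lemma follows because $1-\rho^j\le\tau(j)$ and $\tau$ has slope at least $\frac1{4T}$. □

### 4.2 The cost of learning the bonuses

Suppose every group has at least $M\ge\max\{T,K^\kappa\}$ actions, for a constant $\kappa>0$. Fix $\omega$ and parameters $\beta,\gamma\in(0,1]$, and generate jobs as follows.

First, declare each action *good* independently with probability $M^{-1/2}$. Each round is then independently *live* with probability $\beta$, and otherwise $f_i=f_i^0=0$. In a live round, draw independent bonuses and build $f_i$ and $f_i^0$ as above. A bonus is nonzero with probability $(1+\gamma)\Lambda/T$ for a good action, and $\Lambda/T$ for any other.

Let $O$ contain one action from each group of $H$, chosen to be good whenever possible. We strengthen the learner by showing it the entire bonus vector of every live job that it accesses. Conditional on its observations, different actions are good independently. Call the learner *ignorant* if each action has posterior probability at most $\frac12$ of being good.

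**Lemma 6.** *There is $c=c(\kappa)>0$ with the following property. Let $D'=cT\ln K/\ln T$ and $m=\lceil D'/\gamma^2\rceil$. With probability at least $\frac34$, the learner is ignorant for as long as it has seen at most $m$ bonus vectors.*

The proof is a likelihood ratio calculation, and appears in Appendix A.

**Lemma 7.** *Let $\gamma\ge\gamma_0:=10^6\lambda/T$. Suppose that either (i) $\beta=1$ and $\gamma^2n\le D'$, or (ii) feedback is priced and $\beta^2\gamma^3n\le CD'$. Then every learner with $\mathbb E|S_i|\le T$ for all $i$ satisfies*
$$\mathbb E\sum_i\big(\alpha f_i(O)-f_i^0(S_i)\big)+\mathbb E[\text{payments}]\ge\frac{\beta\gamma n}{20000}.$$

*Proof.* Put $\nu^+=\mu(1+\gamma)$, and condition on round $i$ being live. All actions of $O$ are good with probability at least $1-Te^{-\sqrt M}\ge1-\frac1T$. By (4.4) and (4.5),
$$2\,\mathbb Ef_i(O)\ge1+\nu^+-4\lambda/T.$$

Conditional on the learner's past, Lemma 5 applies with $\nu=\nu^+$. If the learner is ignorant, it applies with $\nu=\nu^+-\mu\gamma/2$. Let $I_i$ be the event of ignorance at the start of round $i$. Since $\tau\ge\frac14$ and $\mathbb E\tau(|S_i|)\le\alpha_T$,
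$$2\,\mathbb Ef_i^0(S_i)\le(1+\nu^+)\alpha_T-\frac{\mu\gamma}8\mathbb P[I_i]+\frac1T.$$
By (1.1), round $i$ contributes at least $\beta(\mu\gamma\,\mathbb P[I_i]/16-3\lambda/T)$ to the sum.

Let $q$ be the probability that more than $m$ live jobs are accessed. Lemma 6 gives $\mathbb P[I_i]\ge\frac34-q$. In case (i), $q=0$. In case (ii), each payment buys a live job with probability $\beta$, so the expected payments are at least $Cmq/\beta\ge q\beta\gamma n$. In both cases, the total is at least $\beta n(3\mu\gamma/64-3\lambda/T)\ge\beta\gamma n/20000$. □

For full information, we apply case (i) to the first $n_0=\min\{n,\lfloor D'/\gamma_0^2\rfloor\}$ rounds, with $\gamma=\min\{1,\sqrt{D'/n_0}\}$. All later jobs are zero. Lemma 7 then gives
$$\mathbb E\sum_i\big(\alpha f_i(O)-f_i^0(S_i)\big)=\Omega\big(\min\{n,\sqrt{D'n},D'T/\lambda\}\big).\tag{4.6}$$

### 4.3 Hardness for efficient algorithms

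The next two theorems hold even if the budget is enforced only in expectation, as in [16].

**Theorem 3.** *Fix an integer $d\ge1$. Let $K\ge T^4$ and $\bar D=T\ln K/\ln T$. For every algorithm that evaluates each job on at most $K^d$ schedules, some oblivious adversary forces*

1. *$R=\Omega(\min\{n,\sqrt{\bar Dn},\bar DT\})$ under full information;*
2. *$R=\Omega(\min\{n,(C\bar D)^{1/3}n^{2/3},\sqrt{C\bar DTn}\})$ under priced feedback, provided $n\le K^d$.*

*The implied constants depend only on $d$.*

*Proof.* Take $|\Sigma|=\lfloor K^{1/2}\rfloor$, $M=\lfloor K^{1/4}\rfloor$ and $\lambda=15d+30$. Choose $\omega$ uniformly at random.

For part 1, use the parameters of (4.6). For part 2, use $n_0=n$ and
$$\gamma=\min\big\{1,\max\{\gamma_0,(CD'/n)^{1/3}\}\big\},\qquad\beta=\min\big\{1,\sqrt{CD'/(\gamma^3n)}\big\}.$$
Run the algorithm on the jobs $f_i^0$. Lemma 7 gives the stated bounds for this run, relative to the benchmark $\alpha\sum_if_i(O)$.

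This run is independent of $\omega$. For a fixed set of at most $L$ groups, the number lying in $H$ is a sum of independent indicators with mean at most $L/|\Sigma|\le K^{-1/5}$. So a fixed schedule is revealing with probability at most $K^{-\lambda/5}$.

At most $2n_0K^d$ schedules are queried or played in the first $n_0\le K^{d+2}$ rounds. By (4.3), the run on the true jobs is identical unless one of them is revealing. The expected regrets thus differ by at most $2n_0^2K^{d-\lambda/5}\le2K^{-2}$, apart from payments.

For payments, note that the proof of Lemma 7 credits at most $\beta\gamma n\le n$ to them. If $C\le K^{d}$, they total at most $K^{2d}$, so they change by at most $2K^{4d-\lambda/5}$ in expectation. Enlarging $\lambda$ to $20d+30$ makes this negligible too. If $C>K^d$, the claimed bound is $\Omega(n)$, and it follows from the case $C=K^d$.

Averaging over the adversary's random choices yields a fixed sequence of jobs. □

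**Theorem 4.** *Fix $\delta>0$ and $b\ge1$. Suppose that after each round the job is supplied as a program, running in time polynomial in $K$ and the length of its input. If a randomized polynomial-time algorithm guarantees*
$$R\le T^{-\delta}\min\{\sqrt{Tn},T^2\}\,(\ln K)^{O(1)}$$
*for all $K$, all large $T$, and $n=\lceil T^b\rceil$, then* NP = RP.

*Proof.* We may assume $\delta<\frac12$. By [18], it suffices to find, in randomized polynomial time, the satisfying assignment of a formula that has exactly one. Let $v$ be the size of the formula, and fix an integer $s>6/\delta$.

*The hidden word.* Let $T$ be the least power of two with $T\ge v^s$, and identify $\{1,\dots,T\}$ with the field $\mathbb F$ of order $T$. Find an irreducible $E\in\mathbb F[X]$ of degree $v$, and put $h=\lfloor L^{1/s}\rfloor+1$. View the satisfying assignment as the coefficients of a polynomial $P$ of degree less than $v$. Following [8, 14], set
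$$P_j=P^{h^j}\bmod E,\qquad\omega_t=(P_0(t),\dots,P_{s-1}(t))\in\Sigma:=\mathbb F^s.$$
Take $M=T$, so that $K=T^{s+2}$. Take $\lambda=shv$, which is at most $T^{\delta/2}$ for large $v$.

*Decoding a revealing schedule.* Since $h^s>L$, linear algebra gives a nonzero $Q\in\mathbb F[Y_0,\dots,Y_{s-1}]$, of degree less than $h$ in each variable, that vanishes at the symbols of the schedule's first $L$ groups. If the schedule is revealing, then $Q(P_0,\dots,P_{s-1})$ has degree at most $\lambda$ and more than $\lambda$ roots, so it is zero.

Hence $P$ is a root, in the field $\mathbb F[X]/(E)$, of $Q(Z,Z^h,\dots,Z^{h^{s-1}})$. This polynomial is nonzero and has degree less than $h^s$. In characteristic two, its roots can be listed in deterministic polynomial time [3]. We test each root against the formula.

*The reduction.* To evaluate $f_i(S)$, a program first runs this decoder. If it finds the assignment, it computes $H$ and uses the definition of $f_i$. Otherwise it returns $f_i^0(S)$, which is correct by (4.3). We can write this program knowing only the formula and the bonuses.

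Sample the bonuses as for (4.6), and run the online algorithm on these programs. The lower bound in (4.6) exceeds the assumed regret by at least one. Since $f_i(S_i)\le f_i^0(S_i)+\mathbf 1[S_i\text{ is revealing}]$, the expected number of revealing plays is at least one. Decoding every play therefore finds the assignment with probability at least $1/n$. Repetition completes the proof. □

### 4.4 The opaque feedback model

Our last lower bound places no restriction on running time.

**Theorem 5.** *Let $T^4\le K\le2^T$ and $K'=K/\ln K$. Under opaque feedback, for every algorithm some adaptive adversary forces*
$$R=\Omega\big(\min\{n,\ K'^{\,2/7}T^{3/7}n^{5/7},\ K'T^4\}\big).$$

We build jobs in which a good action is visible only near the end of a schedule that stops early. Fix $10^{10}/T\le\epsilon\le1/640$, and put
$$\lambda=40,\qquad\ell=\lceil110\sqrt{\epsilon T}\rceil,\qquad t_1=\lceil T/20\rceil,\qquad\psi(t)=\left(1-\frac t{0.9T}\right)^+.$$
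Then $2\ell+2\le0.005\,\epsilon T$. Let $\sigma(j)=3(j/\ell)^2-2(j/\ell)^3$ for $0\le j\le\ell$, extended by $0$ to the left and by $1$ to the right.

Fix a *password* in $\mathcal A^\ell$ and a set $G$ of at most $T$ actions. For a schedule $S$ of length $k$, we use the following notation.

- $s$ is the minimum of $T$ and the first position at which a contiguous copy of the password ends.
- $t_a$ is the first position after $t_1$ that holds action $a$, or $\infty$ if there is none.
- $G'$ consists of the $\lambda$ actions of $G$ with smallest finite $t_a$, or all such actions if there are fewer.

Define
$$\begin{aligned}
B(S)&=\min\Big\{1,\ \frac1T\sum_{t=1}^k\rho^{\min\{t-1,\,s+\ell\}}\Big\},\\
Y(S)&=\frac1T\Big(\frac98k+\min\{k,t_1\}+\sum_{a\in G:\,t_a\le k}\psi(\min\{t_a,s\})\Big),\\
W(S)&=\frac{1-\sigma(k-s)}T\sum_{a\in G'}\psi(t_a)\,\sigma(k-t_a),
\end{aligned}$$
and let $g_G=B+\epsilon(Y-W)$. The term $B$ creates the ratio $1-\frac1e$, the term $Y$ rewards the actions of $G$, and the term $W$ masks that reward.

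**Lemma 8.** *The function $g_G$ is non-negative, monotone and submodular.*

The proof, in Appendix A, shows that the concavity of $B$ absorbs the curvature of $W$.

Suppose that $k\le T$, that $S$ avoids the password, and that $S$ contains at most $\lambda$ distinct actions of $G$. Then
$$g_G(S)=F_0(k)+\frac\epsilon T\sum_{a\in G}y_a(S),\tag{4.7}$$
where
$$F_0(k)=1-\rho^k+\frac\epsilon T\Big(\frac98k+\min\{k,t_1\}\Big),\qquad y_a(S)=\mathbf 1[t_a\le k]\,\psi(t_a)\big(1-\sigma(k-t_a)\big).$$

Say that $S$ *probes* $a$ if $y_a(S)>0$. A schedule probes at most $\ell$ actions. If it probes any, then $T/20<k<0.95T$, and the right-hand side of (4.7) lies between $\frac1{25}$ and $F_0(T)-0.01$. If it probes none, the right-hand side is at most $F_0(T)$.

*Proof of Theorem 5.* Put $v=1/(20\ln K)$ and $m=\lfloor v\,(T/(1025\epsilon))^2\rfloor\ge1$. We first show that $R=\Omega(\epsilon n)$ whenever
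$$n\le n(\epsilon):=\frac{Km}{10^4\ell\epsilon}=\Theta(K'T^{3/2}\epsilon^{-7/2}).$$
Note that $n(\epsilon)\le K^3$.

*The adversary.* Choose a uniformly random password. Put each action in $G$ independently with probability $\pi=0.95T/K$. Draw independent Gaussians $\zeta_i$ with mean zero and variance $v$, and let $\xi_i=e^{\min\{\zeta_i,1\}}/6$.

An action is *retired* once it has been probed in $m$ rounds. Let $G_i$ be the set of actions of $G$ that are not retired before round $i$. The adversary uses $f_i=\xi_i\min\{g_{G_i},2\}$, which is a job by Lemma 8. If $|G|\notin[0.94T,T]$, it uses zero jobs instead.

*An ideal run.* Consider the run in which the algorithm always observes $e^{\zeta_i}/6$ times the right-hand side of (4.7), evaluated with $G_i$. All probabilities below refer to this run. We claim that for every set $J$ of at most $41$ actions, and every event $E$ determined by the schedules played,
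$$\mathbb P[E\mid J\subseteq G]\le2\sqrt{\mathbb P[E]}.\tag{4.8}$$

To see this, fix $G\setminus J$ and the algorithm's random bits, and compare the cases $J\subseteq G$ and $J\cap G=\emptyset$. Let $j_i$ count the unretired actions of $J$ that are probed in round $i$. If $j_i=0$, the observation has the same law in both cases. Otherwise its logarithm is Gaussian with variance $v$, and the two means differ by at most $25\epsilon j_i/T$.

Along every history, $\sum_ij_i^2\le m|J|^2$. The likelihood ratio therefore has second moment at most $\exp((25\epsilon|J|/T)^2m/v)\le e$. Cauchy–Schwarz now gives (4.8), since $\mathbb P[J\cap G=\emptyset]\ge e/4$.

By (4.8) and another use of Cauchy–Schwarz, the probability that $S_i$ contains $41$ distinct actions of $G$ is at most
$$2\pi^{41}\sum_{|J|=41}\sqrt{\mathbb P[J\subseteq S_i]}\le2\big(\pi\sqrt{KT}\big)^{41}\le2K^{-5}.$$
The ideal run is independent of the password, so the password is ever played with probability at most $nTK^{-\ell}$. Also $\mathbb P[\zeta_i>1]\le K^{-10}$, and $|G|\in[0.94T,T]$ except with probability $e^{-\Omega(T)}$. Thus, with probability at least $1-\frac1T$, none of these failures occurs and the real run equals the ideal run.

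*Few good actions are retired.* Let $N$ count the rounds that probe some action, and put $u=\ell\,\mathbb EN/(Km)$. At most $\ell N/m$ actions are retired. If $Q$ of them lie in $G$, then (4.8) gives
$$\mathbb EQ\le2\pi\sum_a\sqrt{\mathbb P[a\text{ is retired}]}\le2T\sqrt u.$$

*The regret.* Let $O$ be a schedule of length $T$ that begins with the password and contains $\lceil0.94T\rceil$ distinct actions of $G$ after position $t_1$. With $Q_i=|G\setminus G_i|\le Q$, the terms of $g_{G_i}(O)$ satisfy
$$B(O)\ge1-2\ell/T,\qquad Y(O)\ge2.105-Q_i/T,\qquad W(O)=0.$$
Since $F_0(T)\le\alpha+2/T+1.175\epsilon$, we obtain
$$\alpha\,g_{G_i}(O)-F_0(T)\ge\epsilon(0.15-Q_i/T).$$

Each probing round loses a further $0.01$. The factor $\xi_i$ is independent of $G_i$ and $S_i$, and its mean $\bar\xi$ is at least $\frac1{12}$. Finally, $n\le n(\epsilon)$ implies $0.01\,\mathbb EN\ge100u\epsilon n$. Allowing for the failure event, the expected regret against $O$ is at least
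$$\bar\xi\,\epsilon n\,(0.15-2\sqrt u+100u)-\frac{2n}T\ \ge\ 0.14\,\bar\xi\,\epsilon n-\frac{2n}T=\Omega(\epsilon n).$$
Some fixed choice of the password, of $G$ and of the $\zeta_i$ attains this bound, and that choice also fixes $O$.

For general $n$, let $\epsilon$ be the point of $[10^{10}/T,1/640]$ nearest to $(K'T^{3/2}/n)^{2/7}$. Use zero jobs after round $\lfloor n(\epsilon)\rfloor$. This gives the theorem. □

## 5 Open Problems

1. *Partially transparent feedback.* We do not know whether part 3 of Theorem 1 is optimal for general jobs.
2. *Oblivious adversaries with opaque feedback.* The adversary of Theorem 5 retires an action before the algorithm can identify it as good. Without this power, a few good actions might help the algorithm find the others.
3. *Few actions.* Our lower bounds take $K$ to be at least a fixed power of $T$. What is the optimal regret for order-dependent jobs when $K$ is close to $T$, or smaller?

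## 6 Conclusions

For the jobs of Streeter and Golovin, worst-case complexity assumptions constrain the rate at which the best approximation ratio can be learned. We determined that rate under full and priced feedback, and under opaque feedback against adaptive adversaries. In all three cases, it is achieved by drawing the actions of a schedule independently from a single learned distribution.

## Appendix A: Additional Proofs

**Lemma 3.** *Always $\eta p(a)|y(a)|\le\frac12$, and $\mathbb E\sum_ap(a)^2y(a)^2\le\Gamma F(T)$.*

*Proof.* We have $|c_{t,k}|\le2/\ell_t$ and $\sum_k|c_{t,k}|\le3$. A nonzero $c_{t,k}$ requires $\ell_t\ge1+(k-t)/2$, so $\sum_t|c_{t,k}|\le4\ln(T+1)$. Hence $\eta p(a)|y(a)|\le4T\ln(T+1)/\Gamma\le\frac12$.

Put $V_k=\sum_tc_{t,k}^2$. Then
$$\sum_kV_k\le6\sum_t1/\ell_t\le6\big(1+4\sqrt{T/\theta}\big)\le30\sqrt{T/\theta}.$$
Let $Z_k=\sum_tc_{t,k}(\mathbf e_{a_t}-p)$, where $\mathbf e_a$ is a coordinate vector. The second moment in the lemma equals $\frac T\theta\sum_k\mathbb E[f(A_k)^2\|Z_k\|^2]$.

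We use the following inequality of Pinelis [15]. Independent mean-zero Euclidean vectors with $\|X_t\|\le b_t$ satisfy
$$\mathbb P\Big[\big\|\textstyle\sum_tX_t\big\|^2\ge z\Big]\le2\exp\Big(-z\big/\big(2\textstyle\sum_tb_t^2\big)\Big).$$
Fix $j\le k$, and let $Z'$ be $Z_k$ without its $j$th term. Then $Z'$ is independent of $a_j$, and
$$\|Z_k\|^2\le4V_k+2\|Z'\|^2,\qquad\mathbb P[\|Z'\|^2\ge z]\le2e^{-z/(4V_k)}.$$
Integrating the tail shows that $X=(\|Z_k\|^2-(4+8\ln T)V_k)^+$ satisfies $\mathbb E[X\mid a_j]\le16V_k/T$.

Submodularity gives $f(A_k)\le\sum_{j\le k}f(\langle a_j\rangle)$. Since $f^2\le f$,
$$\mathbb E[f(A_k)^2\|Z_k\|^2]\le(4+8\ln T)V_kF(k)+kF(1)\frac{16V_k}T\le(20+8\ln T)V_kF(T).$$
Summing over $k$ proves the lemma. □

**Lemma 6.** *For a suitable $c=c(\kappa)$, with probability at least $\frac34$ the learner is ignorant for as long as it has seen at most $m$ bonus vectors.*

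*Proof.* Let $s=\lceil6/\kappa\rceil$, $c=2^{-s-4}$ and $p=\Lambda/T$. Given the good set, the observed bonus vectors are independent and identically distributed.

Fix an action, and let $z$ be the likelihood ratio of one observation in favor of its being good. Write $\mathbb E_0$ for expectation when it is not good. Then $\mathbb E_0z=1$, $|z-1|\le1$, and $\mathbb E_0(z-1)^2\le2\gamma^2p$. Jensen's inequality and the binomial theorem give
$$1\le\mathbb E_0z^j\le1+2^{j+1}\gamma^2p\qquad(j\ge1).$$
If the action is good, then $z^s$ has mean $\mathbb E_0z^{s+1}$.

So in either case, the $s$th power of the cumulative likelihood ratio is a submartingale. After $m$ observations, its mean is at most $\exp(2^{s+2}\gamma^2pm)\le K$. By Doob's inequality, the ratio exceeds $\sqrt M/2$ within $m$ observations with probability at most $2^sKM^{-s/2}\le2^sK^{-2}$. Below that threshold, the posterior odds are at most one. A union bound over the $K$ actions completes the proof. □

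**Lemma 8.** *The function $g_G$ is non-negative, monotone and submodular.*

*Proof.* We treat the three terms separately and then combine them. Prepending an action increases $s$, and each finite $t_a$, by at most one.

*The term $B$.* Its marginal gain does not depend on the appended action, and is non-negative and non-increasing. Also, $B$ is non-increasing in $s$, and replacing $(k,s)$ by $(k+1,s+1)$ multiplies $1-B$ by $\rho$. So $B$ is monotone and submodular.

For $k\le s+\ell+1$, we have $B=1-\rho^k$. Within this range, its increments are at least $\frac1{16T}$, and successive increments fall by at least $\frac1{16T^2}$.

*The term $Y$.* The marginal gain of any action is $\frac{17}{8T}$ through position $t_1$. After that it is $\frac9{8T}$, plus $\psi(\min\{k+1,s\})/T$ if the action lies in $G$ and has $t_a=\infty$. This is non-negative and non-increasing.

Prepending an action adds $\frac98$ to the first term of $TY$. It lowers the sum over $G$ by at most $|G|/(0.9T)\le\frac{10}9$. So $Y$ is monotone and submodular.

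*The term $W$.* We have $0\le W\le\lambda/T$, and $W=0$ once $k\ge s+\ell$. Because $\sigma(0)=0$, the value $W(S\oplus a)$ does not depend on $a$.

Along the prefixes of a fixed schedule, $W$ is given by its defining formula with $s$, $G'$ and the $t_a$ held fixed. The function $\sigma$ is continuously differentiable, with $|\sigma'|\le1.5/\ell$ and $|\sigma''|\le6/\ell^2$ almost everywhere. Hence the second differences of $W$ are at most $17\lambda/(T\ell^2)$ in absolute value.

*Monotonicity of $g_G$.* Let $S'$ be obtained by appending or prepending one action to $S$. If $W(S')=0$, then $g_G(S')\ge g_G(S)$ by the above. Otherwise $|S'|<s(S')+\ell$, so both schedules lie in the range where $B=1-\rho^k$. Then
$$g_G(S')-g_G(S)\ge\frac1{16T}-\frac{\epsilon\lambda}T\ge0.$$
Non-negativity follows, since $g_G$ vanishes on the empty schedule.

*Submodularity of $g_G$.* It suffices to compare $g_G(a\mid S\oplus a')$ with $g_G(a\mid S)$. The contribution of $W$ to their difference is a second difference along $S\oplus a'\oplus a$. It vanishes unless $|S|<s+\ell$. In that case it contributes at most
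$$\frac{17\lambda\epsilon}{T\ell^2}\le\frac1{16T^2},$$
while the marginal gain of $B$ falls by at least $\frac1{16T^2}$. □
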